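# Optimal Failure Probabilities for Identifying Unstable LTI Systems from a Misspecified Finite Model Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the KL-closest model in a finite hypothesis class from $m$ trajectories of length $T$ of an LTI system that need not be stable. We show that the locally minimax failure probability vanishes as $T\to\infty$ exactly when no eigenvalue lies on the unit circle and no unstable eigenvalue has more than $m$ Jordan blocks. For unstable systems of this kind it equals, up to constants, the probability that $m$ random actuators nearly fail to control the unstable modes. We evaluate this probability through an exact law for Gramian determinants. The resulting rate is $T^{-\kappa/2}$, up to logarithms in one exceptional configuration, with $\kappa$ given explicitly by the Jordan form. A tuning-free certainty-equivalent estimator attains it for classes of any size, whereas exponential weighting fails with constant probability for every learning rate.

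## 1. Introduction

A learner who describes an unknown linear time-invariant (LTI) system by one of finitely many models will rarely find the true system among them. Chatzikiriakos and Iannelli (2026) therefore take as the *estimation target* the candidate closest to the truth in Kullback–Leibler (KL) divergence. This target depends on the *expected* covariance of the data, while the learner sees only a few realizations. For stable systems the distinction fades as the horizon grows, but for unstable systems it persists. Their guarantee for exponential weighting deteriorates accordingly, and they ask whether the dependence of the learning rate on stability can be avoided.

We ask the question underneath theirs. *For which systems can the target be identified at all from a fixed number of trajectories, and at what rate?*

**Related Works:** Finite classes containing the true system are treated by Chatzikiriakos and Iannelli (2024), Muehlebach et al. (2025) and Chatzikiriakos et al. (2025). Instability does not prevent identification in that setting.

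That the normalized Gram matrix of an explosive autoregression has a random limit is classical (Anderson, 1959; Lai and Wei, 1983), and we use the normalization from this literature. The ordinary least squares estimator (OLS) is inconsistent from one trajectory if an unstable eigenvalue has several Jordan blocks (Nielsen, 2008; Phillips and Magdalinos, 2013). Outside this case, Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) bound its error in operator norm, which is too weak a norm to locate the target. Tu et al. (2024) use the covariance-weighted norm needed here. They require either a number of trajectories proportional to the dimension or a spectral radius of at most one.

For i.i.d. regression, Mourtada (2022) relates the minimax risk to the lower tail of the sample covariance. Lower bounds for random block Krylov matrices are known for symmetric matrices (Chen et al., 2025; Kressner and Shao, 2026), which have no nontrivial Jordan blocks. To our knowledge, neither the rates nor the determinant law below have appeared before.

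**Contribution:**

1. We determine the small-ball exponent of the controllability matrix of a fixed matrix with $m$ Gaussian actuators, for every Jordan form and every $m$ (Theorem 3).
2. We show that this small-ball probability bounds the failure probability of every algorithm from below. If the system also has a stable mode, two candidates that do not depend on $T$ suffice (Theorem 4).
3. We give an estimator that matches the lower bound up to a constant independent of the hypothesis class (Theorem 6).
4. We classify the systems whose target is identifiable (Corollary 7) and show that no learning rate repairs exponential weighting (Proposition 8).

**Notation:** Since powers with exponent $T$ occur, $M^*$ denotes the (conjugate) transpose. For a random matrix, $\|M\|_{L^2}^2=\mathbb E\|M\|_{\mathrm F}^2$. For a wide matrix, $\sigma_{\min}(M)^2=\lambda_{\min}(MM^*)$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on the quantities $\theta_0,m,\gamma,r$ introduced below. They never depend on $T$, the true system or the class. For symmetric matrices, $\asymp$ refers to the semidefinite order. Statements hold for $T\ge T_0$, where $T_0$ is a constant of the same kind.

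## 2. Problem Setting

The unknown system $\theta_*=(A_*,B_*)$ evolves as
$$x(t+1)=A_*x(t)+B_*u(t)+w(t),\qquad x(t)\in\mathbb R^{n_x},\quad u(t)\in\mathbb R^{n_u},\quad n_u\ge1 .$$

**Assumption 1.** The learner observes $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$ on $m$ independent trajectories with $x(0)=0$. All entries of the inputs and noises are i.i.d. $\mathcal N(0,1)$.

Known covariances $\sigma_w^2I$ and $\Sigma_u\succ0$ reduce to this case by rescaling. We place the trajectories in the $m$ columns of matrices $X(t),U(t),W(t)$ and set $Z(t)=[X(t);U(t)]$. Define
$$\bar\Sigma_\theta=\frac1{mT}\sum_{t=0}^{T-1}\mathbb E_\theta[Z(t)Z(t)^*],\qquad R_\theta(\theta')=\big\|(\theta-\theta')\bar\Sigma_\theta^{1/2}\big\|_{\mathrm F}^2 .$$
Then $\mathrm{KL}(\mathbb P_\theta\Vert\mathbb P_{\theta'})=\frac{mT}2R_\theta(\theta')$. Given a finite class $\mathcal S$, the estimation target is
$$\hat\Theta_{*,T}=\arg\min_{\theta\in\mathcal S}R_{\theta_*}(\theta).$$

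Fix $\gamma>1$ and $r>0$.

**Definition 2.** The pair $(\theta_*,\mathcal S)$ is *distinguishable* if every $\theta_i\in\mathcal S\setminus\hat\Theta_{*,T}$ satisfies
$$R_{\theta_*}(\theta_i)\ge\max\Big\{r,\ \gamma\min_{\theta\in\mathcal S}R_{\theta_*}(\theta)\Big\}.$$

This is the KL distinguishability of Chatzikiriakos and Iannelli (2026) for $x(0)=0$, with $c^{\rm dist}_{\theta_i}=1-1/\gamma$ and $c^{\rm PE}_{\theta_i}=R_{\theta_*}(\theta_i)\ge r$. We measure the difficulty at a nominal system $\theta_0=(A_0,B_0)$ by the locally minimax failure probability
$$\delta_T(\theta_0)=\sup_{\mathcal S}\ \inf_{\hat\theta_T}\ \sup_{\theta_*}\ \mathbb P_{\theta_*}\big[\hat\theta_T\notin\hat\Theta_{*,T}\big].$$
The inner supremum runs over all $\theta_*$ with $\|\theta_*-\theta_0\|\le T^{-1/2}$ for which $(\theta_*,\mathcal S)$ is distinguishable, and is zero if there are none. The infimum includes randomized algorithms that know $\theta_0$. Our estimator will not use this knowledge.

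## 3. Sample Complexity Without Stability

We first introduce the quantity that governs the problem. We then prove lower bounds for all algorithms and a matching upper bound.

### 3.1 Controllability by the early noise

Suppose $A_0$ is *hyperbolic*, that is, it has no eigenvalue of modulus one. For $A_*$ near $A_0$, the spectral projectors provide an invertible matrix $[\Pi_+;\Pi_-]$, Lipschitz in $A_*$, with $\Pi_\pm A_*=A_\pm\Pi_\pm$. Here $A_+\in\mathbb R^{n\times n}$ carries the unstable eigenvalues and $A_-$ the stable ones. Either block may be absent. With $F=A_+^{-1}$, we have $\|F^t\|+\|A_-^t\|\lesssim\varrho^t$ for a constant $\varrho\in(0,1)$.

Define an invertible matrix $N$ and normalized data by
$$Y(t)=NZ(t)=\begin{bmatrix}Y_+(t)\\Y_-(t)\end{bmatrix},\qquad Y_+(t)=F^{T}\Pi_+X(t),\qquad Y_-(t)=\frac1{\sqrt T}\begin{bmatrix}\Pi_-X(t)\\U(t)\end{bmatrix}.$$
Then $Y_+(t)=F^{T-t}G_t$, where
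$$G_t=F^t\Pi_+X(t)=\sum_{j<t}F^{j+1}\Pi_+\big(B_*U(j)+W(j)\big).$$
For $t\ge1$, the matrix $G_t$ is centered Gaussian with covariance $\asymp I$. Put
$$\tau=\lceil T/2\rceil,\qquad G=G_\tau,\qquad \bar Y_+(t)=\mathbf 1_{\{t\ge\tau\}}F^{T-t}G,\qquad\phi_t=\varrho^{T-t}+T^{-1/2}.$$
Summing geometric series gives, for $t<T$,
$$\|Y(t)\|_{L^2}\lesssim\phi_t,\qquad\|Y_+(t)-\bar Y_+(t)\|_{L^2}\lesssim\varrho^{T/2}.\tag{1}$$
Moreover,
$$\sum_{t<T}\mathbb E[Y(t)Y(t)^*]\asymp I,\qquad\text{hence}\qquad R_{\theta_*}(\theta)\asymp\frac1T\|(\theta-\theta_*)N^{-1}\|^2.\tag{2}$$
The upper bound in (2) follows from $\sum_t\phi_t^2\lesssim1$. For the lower bound, $T\bar\Sigma_{\theta_*}$ is block diagonal with input block $TI$, and its state block dominates $(T-1)I+A_*^{T-2}(A_*^{T-2})^*$. After normalization, the first term controls the stable coordinates and the second the unstable ones.

Thus the unstable data are essentially the impulse response of $(F,G)$, where the "actuators" $G$ are drawn once by the early noise. Let $F_0$ be the value of $F$ at $\theta_0$, and let $G^\circ\in\mathbb R^{n\times m}$ be standard Gaussian. Define
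$$\sigma(G)=\sigma_{\min}\big[G,F_0G,\dots,F_0^{n-1}G\big],\qquad p(\epsilon)=\mathbb P[\sigma(G^\circ)\le\epsilon].$$

For an eigenvalue $\lambda$ of $A_0$, let $d_\lambda$ be the number of its Jordan blocks and $k_\lambda$ the size of the **smallest** one. Set $\beta_\lambda=1$ if $\lambda$ is real and $\beta_\lambda=2$ otherwise. Define
$$\kappa=\min_{|\lambda|>1}\ \beta_\lambda\max\Big\{0,\ m-d_\lambda+\frac1{k_\lambda}\Big\}.\tag{3}$$
We call $A_0$ *exceptional* if some unstable eigenvalue has at least two Jordan blocks, exactly one of which has size one.

**Theorem 3.** *Let $A_0$ be hyperbolic with $\rho(A_0)>1$. If $\kappa=0$, then $p\equiv1$. Otherwise, for $0<\epsilon\le1/2$,*
$$\epsilon^\kappa\lesssim p(\epsilon)\lesssim\epsilon^\kappa\log^{n-1}(1/\epsilon),$$
*and the logarithm can be omitted unless $A_0$ is exceptional.*

*Proof.* *Reduction to one eigenvalue.* Replacing $I,\dots,F_0^{n-1}$ by another finite spanning family of the algebra $\mathbb C[F_0]$ changes $\sigma$ by bounded factors. Choose the family $P_\lambda(F_0^{-1}-\lambda I)^j$, where $P_\lambda$ are the spectral projectors. In a Jordan basis this gives
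$$\sigma(G)\asymp\min_\lambda\sigma_{\min}(\mathcal C_\lambda),\qquad\mathcal C_\lambda=[G_\lambda,J_\lambda G_\lambda,J_\lambda^2G_\lambda,\dots],$$
where $J_\lambda$ is a nilpotent Jordan matrix and $G_\lambda$ is the corresponding block of $G$.

Choose the basis symmetric under conjugation. Conjugate eigenvalues then give equal terms, and $G\mapsto(G_\lambda)_{\operatorname{Im}\lambda\ge0}$ is a real-linear isomorphism. By Proposition 9(i)–(ii) we may take $G_\lambda$ standard Gaussian over $\mathbb F=\mathbb R$ or $\mathbb C$, according to $\lambda$, and treat each $\lambda$ separately.

Drop the index $\lambda$, and let $k_1\ge\dots\ge k_d=k$ be the block sizes. If $m<d$, then $\mathcal C$ is always rank deficient, since the range of $J$ has codimension $d$. So let $m\ge d$ and $\kappa=\beta(m-d+1/k)$.

Identify the state space with $\bigoplus_i\mathbb F[s]/(s^{k_i})$, on which $J$ acts as multiplication by $s$. Then $G$ becomes a $d\times m$ matrix $\mathsf G(s)$ of power series with i.i.d. Gaussian coefficients, and
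$$\mathcal C:\ \mathsf u(s)\mapsto\big((\mathsf G(s)\mathsf u(s))_i\bmod s^{k_i}\big)_{i\le d}.\tag{4}$$
Coefficients of order $k_i$ or higher in row $i$ do not affect this map.

*Upper bound.* By Proposition 10, $\det(\mathcal C\mathcal C^*)^{1/2}$ is distributed as a product of independent factors, indexed by $i\le d$ and $j\le k_i$. Factor $(i,j)$ is at most $\epsilon$ with probability $\lesssim\epsilon^{\beta n_{ij}/j}$. Here, with $d_l=\#\{i:k_i\ge l\}$,
$$n_{ij}=1+(d_j-i)+\sum_{l\le j}(m-d_l).$$
For $j\le k$ we obtain $n_{ij}/j\ge m-d+1/k$, with equality only at $(i,j)=(d,k)$. For $j>k$, let $\nu$ be the number of blocks of size $k$. Then
$$\frac{n_{ij}}j\ge m-d+\frac{1+(j-k)\nu}j=m-d+\frac1k+\frac{(j-k)(\nu k-1)}{jk}.$$

Outside the exceptional case, every factor other than $(d,k)$ therefore has a finite moment of order $-\kappa$. Conditioning on these factors gives $\mathbb P[\det(\mathcal C\mathcal C^*)^{1/2}\le\epsilon]\lesssim\epsilon^\kappa$. In all cases, the negative logarithms of the at most $n$ factors are stochastically dominated by shifted exponential variables of rate $\kappa$. This gives the bound with the logarithm.

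If $\sum_ik_i=1$, the root of the determinant equals $\sigma_{\min}(\mathcal C)$ and we are done. Otherwise, use that $\det(\mathcal C\mathcal C^*)^{1/2}\lesssim\sigma_{\min}(\mathcal C)$ when $\|G\|_{\rm F}\le1$. The ratio $\sigma_{\min}(\mathcal C)/\|G\|_{\rm F}$ is independent of $\|G\|_{\rm F}$, so it obeys the same small-ball bound. Integrating over $\|G\|_{\rm F}$ preserves the bound, because $\kappa<\beta m\sum_ik_i$.

*Lower bound.* Truncate $\mathsf G$ at degree $k_1$. Let $|s_0|\le\epsilon^{1/k}$ and $a=(a_1,\dots,a_{d-1},1)$ with $|a_i|\le1$, all in $\mathbb F$. On representatives of degree less than $k_i$, the functional $y\mapsto\sum_ia_iy_i(s_0)$ has norm at least one. Applying it to the columns of (4) gives
$$\sigma_{\min}(\mathcal C)\lesssim\|a\,\mathsf G(s_0)\|+\epsilon\|\mathsf G\|,\tag{5}$$
where $\|\mathsf G\|$ is the norm of the coefficients.

Let $g\in\mathbb F^m$ be the constant term of the last row of $\mathsf G$. With probability $\gtrsim1$, all other coefficients lie within a small fixed distance of those of $[\operatorname{diag}(1,\dots,1,s),\,0]$. Condition on such coefficients and write
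$$a\,\mathsf G(s_0)=g+\Phi(a_1,\dots,a_{d-1},s_0).$$
The first $d$ components of $\Phi$ are $C^1$-close to the identity on a convex domain. They thus form an injective map with Jacobian at least $1/2$. The image of $\Phi$ is therefore a bounded graph over a subset of $\mathbb F^d$ of volume $\gtrsim\epsilon^{\beta/k}$.

The $\epsilon$-neighborhood of this graph has volume $\gtrsim\epsilon^{\beta/k+\beta(m-d)}=\epsilon^\kappa$. It contains $-g$ with probability $\gtrsim\epsilon^\kappa$, and then (5) gives $\sigma_{\min}(\mathcal C)\lesssim\epsilon$. ∎

### 3.2 Failure probability lower bounds

**Theorem 4.**

*(a) If $A_0$ is hyperbolic and $\rho(A_0)>1$, then $\delta_T(\theta_0)\gtrsim p(T^{-1/2})$.*

*(b) If $A_0$ in (a) also has a stable eigenvalue, this bound holds for a single class of two candidates that do not depend on $T$.*

*(c) If $A_0$ has an eigenvalue of modulus one, then $\delta_T(\theta_0)\gtrsim1$.*

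The direction that the data fail to excite is random. In (a) and (b) we therefore compare two continua of systems through a shift that depends on the data. Part (c) uses the local-to-unity scaling of Chan and Wei (1987) and Phillips (1987).

*Proof.* Throughout, $K$ is a large constant, chosen before $T_0$.

*A local family.* For (a) and (b), take $F$ and $\Pi_\pm$ at $\theta_0$ and fix a unit vector $v\in\mathbb R^{n_x}$. For $b\in\mathbb R^n$ with $\|b\|\le K^2+1$, define
$$\theta^b=\big(A_0+\sqrt T\,vb^*F^T\Pi_+,\ B_0\big).\tag{6}$$
These systems are exponentially close to $\theta_0$, and $(\theta^b-\theta_0)Z(t)=\sqrt T\,vb^*Y_+(t)$. Under $\theta^b$, the statistic $G_t=F^t\Pi_+X(t)$ satisfies
$$G_{t+1}=\big(I+\sqrt T\,F^{t+1}\Pi_+vb^*F^{T-t}\big)G_t+F^{t+1}\Pi_+\big(B_0U(t)+W(t)\big).$$
It thus differs from its value for $b=0$ by $O(\|b\|T^{3/2}\varrho^T)$ in $L^2$. Hence $G_t$ still has covariance $\asymp I$, the second bound in (1) persists, and
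$$R_{\theta^b}(\theta^{b'})=\frac1m\sum_{t<T}\mathbb E_{\theta^b}\|(b-b')^*F^{T-t}G_t\|^2\asymp\|b-b'\|^2.\tag{7}$$
The constants here do not depend on $K$.

Let $l(G)$ be a measurable choice of unit left singular vector for $\sigma(G)$. Each $F^j$ is a combination of $I,\dots,F^{n-1}$ with coefficients $O(\varrho^j)$, so
$$\sum_{j\ge1}\|l(G)^*F^jG\|^2\lesssim\sigma(G)^2.\tag{8}$$

*The class for (a).* Fix a finite $1/K$-net of the unit sphere. For a point $e$ of the net, let
$$\mathcal E=\{\sigma(G)\le T^{-1/2},\ \|l(G)-e\|\le1/K\}.$$
Under every $\theta^b$, the density of $G$ dominates a constant multiple of the density of $cG^\circ$. By the pigeonhole principle and Proposition 9(i), some $e$ therefore satisfies
$$\mathbb P_{\theta^b}[\mathcal E]\gtrsim p(T^{-1/2})\quad\text{for all }b.\tag{9}$$
Set
$$\theta_1=\theta_0,\quad\theta_2=\theta^{Ke},\quad\mathcal B_1=\{\|b\|\le1\},\quad\mathcal B_2=\{\|b-Ke\|\le2\},\quad h=Kl(G).$$
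By (7), for $K$ large and $\mathcal S=\{\theta_1,\theta_2\}$, the following property holds.

(P) For $b\in\mathcal B_i$, the pair $(\theta^b,\mathcal S)$ is distinguishable with target $\theta_i$. On $\mathcal E$ we have $\mathcal B_1+h\subset\mathcal B_2$.

*The class for (b).* Let $P_-$ be the spectral projector of $A_0$ onto its stable subspace, and choose $v$ in that subspace. Then
$$P_-X(t+1)=A_0P_-X(t)+\sqrt T\,vb^*Y_+(t)+P_-\big(B_0U(t)+W(t)\big).$$
This implies
$$\frac1T\sum_{t<T}\|P_-X(t)\|_{L^2}^2\asymp1+\|b\|^2 .$$
Indeed, the upper bound follows from stability. The noise gives the lower bound $\gtrsim1$, and solving the recursion at $t=T-2$ for its middle term gives the lower bound $\gtrsim\|b\|^2$.

Fix $E\in\mathbb R^{n_x\times n_u}$ with $\|E\|_{\rm F}=1$, and set
$$\theta_1=(A_0+KP_-,B_0),\qquad\theta_2=(A_0,B_0+K^2E).$$
For $K$ large, (7), the triangle inequality and the block structure of $\bar\Sigma_{\theta^b}$ give
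$$R_{\theta^b}(\theta_1)^{1/2}\asymp K(1+\|b\|),\qquad R_{\theta^b}(\theta_2)^{1/2}\asymp K^2+\|b\|.$$
On $\mathcal B_1=\{\|b\|\le1\}$ these are of order $K$ and $K^2$. On $\mathcal B_2=\{K^2-1\le\|b\|\le K^2+1\}$ they are of order $K^3$ and $K^2$. So (P) and (9) hold with $\mathcal E=\{\sigma(G)\le T^{-1/2}\}$ and $h=K^2l(G)$.

*The shift argument.* Let $f_b$ be the density of the data $\mathcal D$ under $\theta^b$. Suppose an algorithm fails with probability at most $\delta$ for all $b\in\mathcal B_1\cup\mathcal B_2$. The shift $h$ depends on $\mathcal D$ but not on $b$, so (P) yields
$$\begin{aligned}\delta\,(\operatorname{vol}\mathcal B_1+\operatorname{vol}\mathcal B_2)&\ge\int\min\Big\{\int_{\mathcal B_1}f_b\,db,\int_{\mathcal B_2}f_b\,db\Big\}d\mathcal D\\&\ge\int_{\mathcal B_1}\mathbb E_{\theta^b}\Big[\mathbf 1_{\mathcal E}\min\Big\{1,\frac{f_{b+h}}{f_b}\Big\}\Big]db .\end{aligned}$$
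With $W$ the noise under $\theta^b$, we have the pointwise identity
$$\log\frac{f_{b+h}}{f_b}=\sqrt T\sum_{t<T}v^*W(t)Y_+(t)^*h-\frac T2\sum_{t<T}\|h^*Y_+(t)\|^2.$$
By (1) and Markov's inequality, replacing $Y_+$ by $\bar Y_+$ changes this by at most one, outside an event of probability $e^{-cT}$. After the replacement, the second term is bounded on $\mathcal E$ by (8). The first term is centered Gaussian given $G$, because $W(t)$ is independent of $G$ for $t\ge\tau$. It is thus nonnegative with conditional probability at least $1/2$.

The expectation above is therefore at least $c\big(\frac12\mathbb P_{\theta^b}[\mathcal E]-e^{-cT}\big)$. Since $p(T^{-1/2})$ decays at most polynomially, (9) proves (a) and (b).

*Proof of (c).* The real and imaginary parts of a left eigenvector give a real matrix $L$ of full row rank with $LA_0=\Omega L$ and $\Omega$ orthogonal. Let $L^\dagger$ be its pseudoinverse, and for $a\ge0$ define
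$$\vartheta^a=\Big(A_0+\frac aTL^\dagger\Omega L,\ B_0\Big).$$
Under $\vartheta^a$, the process $LX(t)$ has transition matrix $(1+a/T)\Omega$. Hence $T^{-2}\sum_{t<T}\|LX(t)\|_{L^2}^2$ converges to a fixed positive multiple of
$$\psi(a)=\int_0^1(1-s)e^{2as}\,ds.$$

Take $\theta_1=(A_0+KT^{-1/2}L^\dagger L,B_0)$ and $\theta_2=(A_0,B_0+K^2E)$. For large $T$ we have $R_{\vartheta^a}(\theta_1)\asymp K^2\psi(a)$ and $R_{\vartheta^a}(\theta_2)\asymp K^4$, with constants independent of $K$ and $a$. Choose $K$ large and then $a$ with $\psi(a)=K^4$. Both $\vartheta^0$ and $\vartheta^a$ form distinguishable pairs with $\{\theta_1,\theta_2\}$, and their targets differ.

However, $\mathrm{KL}(\mathbb P_{\vartheta^0}\Vert\mathbb P_{\vartheta^a})\lesssim a^2$. By the Bretagnolle–Huber inequality, the two failure probabilities sum to at least $\frac12e^{-\mathrm{KL}}\gtrsim1$. ∎

### 3.3 Failure probability upper bound

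Let $\tilde\theta$ be an OLS estimate over all pairs $(A,B)$. We return the candidate that would be the target if $\tilde\theta$ were the true system:
$$\hat\theta_T\in\arg\min_{\theta\in\mathcal S}R_{\tilde\theta}(\theta).\tag{10}$$
Minimizing the prediction error over $\mathcal S$ also projects $\tilde\theta$ onto $\mathcal S$, but in the norm of the empirical covariance. The rule (10) uses the covariance predicted by the fitted model. The next result shows that this prediction is accurate in every direction, although the eigenvalues of $\bar\Sigma_{\theta_*}$ may differ by exponential factors.

**Proposition 5.** *Let $A_0$ be hyperbolic and $\|\theta_*-\theta_0\|\le T^{-1/2}$. If $R_{\theta_*}(\theta')\le\epsilon\le c$, then*
$$(1-C\sqrt\epsilon)\,\bar\Sigma_{\theta_*}\preceq\bar\Sigma_{\theta'}\preceq(1+C\sqrt\epsilon)\,\bar\Sigma_{\theta_*}.$$

*Proof.* Drive both systems with the same inputs and noise. Mark the signals of $\theta'$ by a prime, and let $Y'=NZ'$ with the matrix $N$ of $\theta_*$. Put $\Delta=\theta'-\theta_*$ and $|Y|_\phi=\max_{t<T}\|Y(t)\|_{L^2}/\phi_t$. Then
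$$X'(t)-X(t)=\sum_{j<t}A_*^{t-1-j}\Delta Z'(j),$$
and (2) gives $\|\Delta Z'(j)\|_{L^2}\lesssim\sqrt{\epsilon T}\,\phi_j|Y'|_\phi$.

The sequence $\phi_j$ is increasing, and $\sum_{j<T}\varrho^j\phi_j\lesssim T\varrho^T+T^{-1/2}\lesssim T^{-1/2}$. Consequently,
$$\begin{aligned}\|Y'_+(t)-Y_+(t)\|_{L^2}&\lesssim\sqrt{\epsilon T}\sum_{j<t}\varrho^{T-t+j}\phi_j\,|Y'|_\phi\lesssim\sqrt\epsilon\,\phi_t|Y'|_\phi,\\ \|Y'_-(t)-Y_-(t)\|_{L^2}&\lesssim\sqrt\epsilon\sum_{j<t}\varrho^{t-1-j}\phi_j\,|Y'|_\phi\lesssim\sqrt\epsilon\,\phi_t|Y'|_\phi.\end{aligned}$$
Since $|Y|_\phi\lesssim1$, for small $\epsilon$ we obtain $|Y'|_\phi\lesssim1$ and $|Y'-Y|_\phi\lesssim\sqrt\epsilon$. By Cauchy–Schwarz,
$$\Big\|\sum_{t<T}\mathbb E\big[Y'(t)Y'(t)^*-Y(t)Y(t)^*\big]\Big\|\lesssim\sqrt\epsilon\sum_{t<T}\phi_t^2\lesssim\sqrt\epsilon.$$
The claim follows from (2). ∎

**Theorem 6.** *Let $A_0$ be hyperbolic, let $\|\theta_*-\theta_0\|\le T^{-1/2}$, and let $(\theta_*,\mathcal S)$ be distinguishable. The estimator (10) satisfies*
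$$\mathbb P_{\theta_*}\big[\hat\theta_T\notin\hat\Theta_{*,T}\big]\le\begin{cases}e^{-cT},&\rho(A_0)<1,\\C\,p(T^{-1/2}),&\rho(A_0)>1.\end{cases}$$

*Proof.* *Reduction to OLS.* Suppose $R_{\theta_*}(\tilde\theta)\le\epsilon$. Let $\hat\theta_*$ belong to the target, let $\theta_i$ lie outside it, and put $\ell=R_{\theta_*}(\theta_i)^{1/2}\ge\sqrt r$. Proposition 5 and the triangle inequality give
$$\begin{aligned}R_{\tilde\theta}(\theta_i)^{1/2}&\ge(1-C\sqrt\epsilon)\big(1-\sqrt{\epsilon/r}\big)\ell,\\R_{\tilde\theta}(\hat\theta_*)^{1/2}&\le(1+C\sqrt\epsilon)\big(\gamma^{-1/2}+\sqrt{\epsilon/r}\big)\ell.\end{aligned}$$
For a small constant $\epsilon$, the estimator therefore rejects all such $\theta_i$ at once.

Let $V=\sum_{t<T}Y(t)Y(t)^*$ and $S=\sum_{t<T}W(t)Y(t)^*$. When $V$ is invertible, $(\tilde\theta-\theta_*)N^{-1}=SV^{-1}$. By (2), failure requires
$$V\text{ singular}\quad\text{or}\quad\|SV^{-1}\|\ge c\sqrt T.\tag{11}$$

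*The stable block.* Put $S_-=\sum_{t<T}W(t)Y_-(t)^*$. The map from the inputs and noises to the sequence $(\Pi_-X(t),U(t))_{t<T}$ has bounded operator norm. Hence the entries of $T^{-1/2}S_-$, and of partial sums of $Y_-(t)Y_-(t)^*$, are forms $\zeta^*M\zeta$ in $O(T)$ standard Gaussian variables with $\|M\|\lesssim1/T$. The Hanson–Wright inequality states that
$$\mathbb P\big[|\zeta^*M\zeta-\operatorname{tr}M|>a\big]\le2\exp\big(-c\min\{a^2/\|M\|_{\rm F}^2,\ a/\|M\|\}\big).$$
So any fixed deviation from the mean has exponentially small probability. In particular, outside an event of probability $e^{-cT}$,
$$cI\preceq\sum_{t<\tau}Y_-(t)Y_-(t)^*\preceq\sum_{t<T}Y_-(t)Y_-(t)^*\preceq CI.\tag{12}$$
Likewise, $\|S_-\|\ge a\sqrt T$ is exponentially unlikely for each fixed $a>0$. In view of (11), this settles the case $\rho(A_0)<1$.

*The unstable block.* We may assume $\kappa>0$, since otherwise $p\equiv1$. Define $\bar V$ and $\bar S=[\bar S_+,S_-]$ like $V$ and $S$, with $\bar Y_+$ in place of $Y_+$. By (1) and Markov's inequality, outside an event of probability $e^{-cT}$,
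$$\|V-\bar V\|+\|S-\bar S\|\le e^{-cT}.\tag{13}$$

The upper left block of $\bar V$ is $\bar V_+=\sum_{j=1}^{T-\tau}F^jGG^*(F^j)^*$. Controllability is an open condition, so $\det\bar V_+$ is a nonzero polynomial in $G$, and $\bar V_+\succ0$ almost surely. Given $G$, the rows of $\bar S_+$ are independent $\mathcal N(0,\bar V_+)$. Thus $\Xi=\bar S_+\bar V_+^{-1/2}$ is standard Gaussian and independent of $G$. Let $\mu=\lambda_{\min}(\bar V_+)^{1/2}$. Since $\|F-F_0\|\lesssim T^{-1/2}$,
$$\sigma(G)\lesssim\mu+T^{-1/2}\|G\|.\tag{14}$$

Now assume (12) and (13). As $\bar Y_+$ vanishes before time $\tau$, every vector $a=(a_+,a_-)$ satisfies
$$c\|a_-\|^2\le a^*\bar Va,\qquad a_+^*\bar V_+a_+\le2a^*\bar Va+2C\|a_-\|^2.$$
Hence $\bar V\succeq cD$ with $D=\operatorname{diag}(\bar V_+,I)$. If $\mu\ge T^{-1/2}$, then (13) gives $V\succeq cD/2$, and
$$\|SV^{-1}\|\lesssim\|SD^{-1/2}\|\,\|D^{-1/2}\|\lesssim\frac{1+\|\Xi\|+\|S_-\|}{\min\{1,\mu\}}.$$
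Whether or not $\mu\ge T^{-1/2}$, condition (11) therefore implies
$$\min\{1,\mu\}\lesssim T^{-1/2}\big(1+\|\Xi\|+\|S_-\|\big).$$
The probability that this occurs with $\mu\ge1$ is exponentially small. If it occurs with $\mu<1$, then (14) gives
$$\sigma(G)\lesssim T^{-1/2}\big(1+\|G\|+\|\Xi\|+\|S_-\|\big).$$
The martingale $S_-$ satisfies $\|S_-\|_{L^2}\lesssim1$. Applying Proposition 9(iii) to each of the four terms bounds the probability of this event by $Cp(T^{-1/2})$. This also absorbs the exponentially small terms. ∎

## 4. Discussion of the results

### 4.1 Which targets can be identified

Theorems 3, 4 and 6 combine into the following classification.

**Corollary 7.** *For every $\theta_0$, $m\ge1$, $\gamma>1$ and $r>0$, exactly one of the following cases applies.*

1. *$A_0$ is stable. Then $\delta_T(\theta_0)\le e^{-cT}$.*
2. *$A_0$ has an eigenvalue of modulus one, or an unstable eigenvalue with more than $m$ Jordan blocks. Then $\delta_T(\theta_0)\asymp1$.*
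3. *Neither holds. Then $\kappa>0$ and $\delta_T(\theta_0)\asymp p(T^{-1/2})$. In particular,*
$$\delta_T(\theta_0)\asymp T^{-\kappa/2},$$
*with an additional factor of at most $\log^{n-1}T$ in the upper bound if $A_0$ is exceptional.*

*The estimator (10) attains the bounds in cases 1 and 3.*

In the non-exceptional part of case 3, failure probability $\delta$ requires a horizon of order $\delta^{-2/\kappa}$, compared with at most $\log(1/\delta)$ for stable systems. The exponent does not depend on the size of the gap $\gamma$ or on the moduli of the unstable eigenvalues. The upper bounds involve no union bound over $\mathcal S$, so for a fixed system they hold for arbitrarily many candidates.

### 4.2 Exponential weighting cannot be repaired by tuning

Let $\mathcal L(\theta)=\sum_{t<T}\|X(t+1)-\theta Z(t)\|_{\rm F}^2$. Exponential weighting draws $\theta\in\mathcal S$ with probability proportional to $e^{-\eta\mathcal L(\theta)}$. The limit $\eta=\infty$ is maximum likelihood.

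**Proposition 8.** *Let $A_*$ be hyperbolic with $\rho(A_*)>1$. There are two-element classes $\mathcal S_T$, with $(\theta_*,\mathcal S_T)$ distinguishable, on which exponential weighting fails with probability $\gtrsim1$. This holds for every learning rate $\eta\in[0,\infty]$, even one chosen from the data.*

*Proof.* Put $\theta_0=\theta_*$. Take $\theta_1=\theta^b$ from (6) with $\|b\|=1$, and $\theta_2=(A_*,B_*+K^2E)$. Then $R_{\theta_*}(\theta_1)\asymp1$ and $R_{\theta_*}(\theta_2)=K^4$. For $K$ large the pair is distinguishable with target $\theta_1$.

The cross terms with the noise in $\mathcal L(\theta_i)$ have $L^2$ norm $O(\sqrt T)$. With $G_\infty=\lim_tG_t$, it follows that
$$\frac{\mathcal L(\theta_1)-\mathcal L(\theta_2)}T\ \longrightarrow\ \sum_{j\ge1}\|b^*F^jG_\infty\|^2-mK^4$$
in probability. The limit is positive with positive probability. Whenever $\mathcal L(\theta_1)>\mathcal L(\theta_2)$, the wrong candidate has weight at least $1/2$. ∎

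### 4.3 The role of misspecification

The obstructions in case 2 of Corollary 7 disappear when $\theta_*\in\mathcal S$. For a wrong candidate $\theta_i$, let $H=\sum_{t<T}\|(\theta_*-\theta_i)Z(t)\|_{\rm F}^2$. This is a sum of $m$ independent nonnegative Gaussian quadratic forms, each with mean at least $rT$. Hence
$$\mathbb P[H\le q]\le e\,\mathbb E[e^{-H/q}]\le e\,(1+2rT/q)^{-m/2}.$$
Also $\mathcal L(\theta_i)-\mathcal L(\theta_*)=H+2M$, where the martingale $M$ satisfies $\mathbb E[e^{-M/2-H/8}]=1$. This gives $\mathbb P[H+2M\le0,\ H>q]\le e^{-q/8}$.

With $q=4m\log T$, maximum likelihood thus fails with probability $\lesssim|\mathcal S|(\log T/T)^{m/2}$ for *every* $A_*$. Unit roots and repeated eigenvalues become obstacles only under misspecification, and they do so for every finite $\gamma$, however large.

## 5. Examples

The table gives the order of $\delta_T(\theta_0)$ for hyperbolic $A_0$, as computed from (3).

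| Unstable part of $A_0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| Simple non-real eigenvalues only | $T^{-1}$ | $T^{-2}$ | $T^{-3}$ |
| Simple eigenvalues, at least one real | $T^{-1/2}$ | $T^{-1}$ | $T^{-3/2}$ |
| One real Jordan block of size 2 | $T^{-1/4}$ | $T^{-3/4}$ | $T^{-5/4}$ |
| $\lambda I_2$ | $1$ | $T^{-1/2}$ | $T^{-1}$ |
| Blocks of sizes 5 and 2 for one real eigenvalue | $1$ | $T^{-1/4}$ | $T^{-3/4}$ |

The mechanism behind Theorem 4(b) is visible in the system
$$x_1(t+1)=2x_1(t)+w_1(t),\qquad x_2(t+1)=b\sqrt T\,2^{-T}x_1(t)+u(t)+w_2(t).$$
The coupling changes the average variance of $x_2$ by order $b^2$, and so it can change the target. On one trajectory, $x_1(t)\approx2^tg$ for a single Gaussian variable $g$. With probability of order $T^{-1/2}$ we have $|g|\le T^{-1/2}$, and the data then carry only a bounded amount of information about $b$.

The entry $T^{-1/4}$ for $m=1$ can be checked by hand. Here
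$$\mathcal C=\begin{bmatrix}g_0&0\\g_1&g_0\end{bmatrix},\qquad\sigma_{\min}(\mathcal C)\asymp\frac{g_0^2}{\|(g_0,g_1)\|},$$
so $p(\epsilon)\asymp\sqrt\epsilon$. Faradonbeh et al. (2018, arXiv version, Lemma 2 and Propositions 1–2) state a bound that amounts to $p(\epsilon)\lesssim\epsilon$ whenever all $d_\lambda=1$. This example shows that the exponent must be lowered for defective real eigenvalues. Their sample complexity depends on that bound only through its logarithm.

## 6. Conclusion

Whether the estimation target of a misspecified finite class can be identified from $m$ trajectories is decided by the Jordan form of the system. For identifiable unstable systems, the optimal failure probability is polynomial in the horizon, with the exponent given by (3). It is attained by projecting the OLS estimate in the norm of its own predicted covariance. Our constants depend on the nominal system and on $m$, and we have not tracked this dependence. For exceptional matrices the estimator remains optimal up to a constant, but we have not determined the power of the logarithm in its rate.

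## Appendix A. Supplementary Results

**Proposition 9.** *Let $G\in\mathbb R^{n\times m}$ be centered Gaussian with covariance $\asymp I$, and let $\epsilon>0$.*

*(i) $p(K\epsilon)\le K^{nm}p(\epsilon)$ for all $K\ge1$.*

*(ii) $\mathbb E[(1+\|G\|)^q\,\mathbf 1_{\{\sigma(G)\le\epsilon\}}]\asymp p(\epsilon)$ for each fixed $q\ge0$.*

*(iii) Let $G$ be a linear function of a standard Gaussian vector $\zeta$ of any dimension. Let $Q$ be a matrix of fixed size whose entries are polynomials of degree at most two in $\zeta$, with $\|Q\|_{L^2}\lesssim1$. Then $\mathbb P[\sigma(G)\le\epsilon\|Q\|]\lesssim p(\epsilon)$.*

*Proof.* The function $\sigma$ is homogeneous of degree one, and the density of $G^\circ/K$ is at most $K^{nm}$ times that of $G^\circ$. This proves (i).

The density of $G$, multiplied by $(1+\|G\|)^q$, lies between constant multiples of the densities of $cG^\circ$ and $CG^\circ$. Together with (i), this proves (ii).

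For (iii), put $q=nm$. The function $\mathbb E[\|Q\|_{\rm F}^{2q}\mid G]$ is a nonnegative polynomial in $G$ of degree at most $4q$. Its mean is bounded, because Gaussian polynomials of degree at most two satisfy $\|\cdot\|_{L^{2q}}\le(2q-1)\|\cdot\|_{L^2}$ by hypercontractivity. By equivalence of norms on polynomials of bounded degree, it is at most $C(1+\|G\|)^{4q}$. The conditional Markov inequality and (i)–(ii) now give
$$\begin{aligned}\mathbb P[\sigma(G)\le\epsilon\|Q\|]&\le\mathbb P[\sigma(G)\le\epsilon]+\sum_{j\ge0}\mathbb P\big[\|Q\|>2^j,\ \sigma(G)\le2^{j+1}\epsilon\big]\\&\lesssim p(\epsilon)\Big(1+\sum_{j\ge0}2^{-2qj}\,2^{q(j+1)}\Big)\lesssim p(\epsilon).\qquad∎\end{aligned}$$

In the next result, a standard complex Gaussian variable has independent $\mathcal N(0,1)$ real and imaginary parts, and $\mathrm{Beta}(a,0)$ is the point mass at one. The proof combines a deflation in the spirit of Hammarling (1982) with Bartlett's decomposition of Wishart matrices.

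**Proposition 10.** *Let $k_1\ge\dots\ge k_d\ge1$ and $m\ge d$. Let $\mathcal C$ be the map (4), with i.i.d. standard Gaussian coefficients over $\mathbb F$, and let $\beta=\dim_{\mathbb R}\mathbb F$. Put*
$$d_j=\#\{i:k_i\ge j\},\qquad m_j=m+\sum_{l<j}(m-d_l),\qquad n_{ij}=m_j-i+1.$$
*Then*
$$\det(\mathcal C\mathcal C^*)\ \overset{d}{=}\ \prod_{i=1}^d\prod_{j=1}^{k_i}\xi_{ij}^{\,j},$$
*where the $\xi_{ij}$ are independent, with*
$$\xi_{ij}\sim\mathrm{Beta}\Big(\frac{\beta n_{ij}}2,\frac{\beta(m-d_j)}2\Big)\ \text{ for }j<k_i,\qquad\xi_{ik_i}\sim\chi^2(\beta n_{ik_i}).$$

*Proof.* *Deflation.* Choose a unitary matrix $Q$, depending measurably on $\mathsf G(0)$, such that the last $m-d$ columns of $\mathsf G(0)Q$ vanish. Write $\mathsf GQ=[\mathsf G_1,s\mathsf G_2]$ with $\mathsf G_1$ square. Parametrize the input isometrically as $\mathsf u=Q[u_0+s\mathsf u_1;\mathsf u_2]$ with $u_0\in\mathbb F^d$. Then
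$$\mathsf G\mathsf u=\mathsf G_1u_0+s(\mathsf G_1\mathsf u_1+\mathsf G_2\mathsf u_2).$$
Separating the constant terms of the output puts $\mathcal C$ in the form
$$\begin{bmatrix}\mathsf G_1(0)&0\\ \star&\mathcal C'\end{bmatrix}.$$
Here $\mathcal C'$ is the map (4) for the sizes $k_i-1$ and the series $\mathsf G'$ formed by the first $d_2$ rows of $[\mathsf G_1,\mathsf G_2]$. Since $\mathsf G_1(0)$ is almost surely invertible, row operations remove the block $\star$, and
$$\det(\mathcal C\mathcal C^*)=\det\big(\mathsf G(0)\mathsf G(0)^*\big)\det(\mathcal C'\mathcal C'^*).$$

By unitary invariance, $\mathsf G_2(0)$ and the nonconstant coefficients of $\mathsf G'$ are i.i.d. standard Gaussian and independent of $\mathsf G(0)$. The step used only that $\mathsf G(0)$ has full row rank and is independent of the higher coefficients, so it can be repeated.

We obtain $\det(\mathcal C\mathcal C^*)=\prod_{j\le k_1}\det M_j$, where $M_1=\mathsf G(0)\mathsf G(0)^*$. The matrix $M_{j+1}$ is the leading $d_{j+1}\times d_{j+1}$ block of $M_j+H_jH_j^*$, where $H_j$ is a standard Gaussian $d_j\times(m-d_j)$ matrix independent of the earlier steps. Hence $(M_j)_j$ has the same joint law as $(\Gamma_j\Gamma_j^*)_j$, where $\Gamma_j$ is the upper left $d_j\times m_j$ corner of a single i.i.d. Gaussian array.

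*Factorization.* By Gram–Schmidt, $\det(\Gamma_j\Gamma_j^*)=\prod_{i\le d_j}r_{ij}^2$, where $r_{ij}$ is the distance of row $i$ of $\Gamma_j$ from the span of the earlier rows. Condition on the first $i-1$ rows of the array. Then $r_{i1},\dots,r_{ik_i}$ are the norms of the projections of row $i$ onto nested subspaces of dimensions $n_{i1}\le\dots\le n_{ik_i}$.

The $r_{ij}^2$ are therefore partial sums of independent chi-square variables, and they are independent across $i$. Set $\xi_{ij}=r_{ij}^2/r_{i,j+1}^2$ for $j<k_i$ and $\xi_{ik_i}=r_{ik_i}^2$. By the beta–gamma relation these variables are independent with the stated laws. Finally, $\prod_{j\le k_i}r_{ij}^2=\prod_{j\le k_i}\xi_{ij}^{\,j}$. ∎

## References

Anderson, T.W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.*, 30.

Chan, N.H. and Wei, C.Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. *Ann. Statist.*, 15.

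Chatzikiriakos, N. and Iannelli, A. (2024). Sample complexity bounds for linear system identification from a finite set. *IEEE Control Systems Letters*, 8.

Chatzikiriakos, N. and Iannelli, A. (2026). Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387.

Chatzikiriakos, N., Jamieson, K., and Iannelli, A. (2025). High effort, low gain: Fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907.

Chen, T., Epperly, E.N., Meyer, R.A., Musco, C., and Rao, A. (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

Faradonbeh, M.K.S., Tewari, A., and Michailidis, G. (2018). Finite time identification in unstable linear systems. *Automatica*, 96. arXiv:1710.01852.

Hammarling, S.J. (1982). Numerical solution of the stable, non-negative definite Lyapunov equation. *IMA J. Numer. Anal.*, 2.

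Kressner, D. and Shao, N. (2026). Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.

Lai, T.L. and Wei, C.Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.*, 13.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50.

Muehlebach, M., He, Z., and Jordan, M.I. (2025). The sample complexity of online reinforcement learning: A multi-model perspective. Preprint.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Nuffield College working paper.

Phillips, P.C.B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika*, 74.

Phillips, P.C.B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29.

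Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*.

Tu, S., Frostig, R., and Soltanolkotabi, M. (2024). Learning from many trajectories. *J. Mach. Learn. Res.*, 25. arXiv:2203.17193.
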